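# MINIMAX RESTORATION OVER CONVEX ORTHOSYMMETRIC SETS WITH THE SQUARE ROOT OF THE CONDITIONING FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kalifa and Mallat showed that thresholding a signal of size $N$ in Gaussian noise is minimax over orthosymmetric sets up to a factor of order $\lambda_{\mathcal B}\log N$, where $\lambda_{\mathcal B}$ measures how far the noise covariance is from diagonal. For every invertible covariance and every compact convex orthosymmetric set, we reduce this factor to $\sqrt{\lambda_{\mathcal B}}\log N$. For $p$-convex sets with $1\le p\le2$, we reduce it to $\lambda_{\mathcal B}^{1-p/2}\log N$. The estimator is built from convex programs and from approximate evaluations of the ideal risk in diagonal noise. If detecting a planted sparse vector is hard, no polynomial-time estimator has a smaller exponent, and the original exponent $1$ is optimal over $p$-convex sets with $p<1$.

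## 1. INTRODUCTION

A signal $f\in\mathbb R^N$ is observed through a known invertible operator $U$, in Gaussian white noise $W$ of variance $\sigma^2$:
$$Y=Uf+W. \tag{1}$$
Inverting $U$ gives
$$X=f+Z,\qquad Z\sim\mathcal N(0,K),\qquad K=\sigma^2(U^TU)^{-1}. \tag{2}$$
The signal is known to lie in a set $\Theta$. We look for a computable estimator whose maximum risk over $\Theta$ is close to the minimax risk.

Donoho and Johnstone [DJ94] treated white noise by thresholding. The main theorem of Kalifa and Mallat [KM99, Theorem 1], developed in [KM03], covers any $K$ and any set that is orthosymmetric in a basis $\mathcal B$. It loses a factor of order $\lambda_{\mathcal B}\log N$, where
$$\lambda_{\mathcal B}=\|K_d^{1/2}K^{-1}K_d^{1/2}\|_S,$$
$K_d$ is the diagonal of $K$ in $\mathcal B$, and $\|\cdot\|_S$ is the operator norm. The argument of Johnstone and Silverman [JS97] replaces this norm by the largest diagonal entry of the same matrix, but the dependence stays linear.

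Later work has removed the conditioning factor in particular settings.

- Juditsky and Nemirovski [JN18] proved that linear estimators are minimax up to logarithms, for every operator, over a class that contains the quadratically convex orthosymmetric sets. Their polyhedral estimates [JN20, JN23] apply to more general convex sets, with near-optimality guarantees for that class, its matrix analogue and some diagonal problems.
- Zhang [Zha13] treated $\ell_1$ balls for every operator, with the error measured on $Uf$ instead of $f$.
- Neykov [Ney25, Ney26] gave efficient estimators for several classes of convex bodies, starting from the white noise model.

For the error on $f$ over $\ell_p$ balls with $p\le1$, Pathak and Ma [PM24] showed that thresholding is optimal in the worst case over a class of operators. Here we compare with the minimax risk of each given operator.

Section 2 lowers the exponent of $\lambda_{\mathcal B}$ from $1$ to $1-p/2$ over compact $p$-convex orthosymmetric sets, $1\le p\le2$. Ordinary convexity is the case $p=1$. The endpoint $p=2$ is essentially contained in [JN18], and the new range is $1\le p<2$. Section 3 shows, under a computational hypothesis, that these exponents are optimal and that the improvement disappears for $p<1$. Section 4 applies the result to deconvolution.

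## 2. MINIMAX ESTIMATION IN GAUSSIAN NOISE

Vectors and matrices are written in an orthonormal basis $\mathcal B=\{g_m\}$. We suppose $N\ge3$ and put $\ell=\log_eN$. The letter $C$ denotes universal constants. The maximum risk of an estimator $D$ and the minimax risk are
$$r(D,\Theta)=\sup_{f\in\Theta}\mathsf E\|DX-f\|^2,\qquad r_n(\Theta)=\inf_D r(D,\Theta).$$

The set $\Theta$ is *orthosymmetric* if, for each $f\in\Theta$, it contains the hyperrectangle $\mathrm{Rect}(f)=\{g:|g_m|\le|f_m|\text{ for all }m\}$. Throughout this section $\Theta$ is compact and orthosymmetric. As in [DLM90], we use the risk of the hardest hyperrectangle,
$$r_\square(\Theta)=\sup_{f\in\Theta}r_n(\mathrm{Rect}(f))\le r_n(\Theta).$$

### 2.1. Diagonal Estimation

Each noise coefficient has a variance, and a conditional variance given the other coefficients:
$$\sigma_m^2=K_{mm},\qquad \tau_m^2=1/(K^{-1})_{mm}.$$
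Their largest ratio is the largest diagonal entry of $K_d^{1/2}K^{-1}K_d^{1/2}$, so
$$1\le\mu=\max_m\sigma_m^2/\tau_m^2\le\lambda_{\mathcal B}. \tag{3}$$

Let $s_m=\max_{f\in\Theta}|f_m|$. Coordinates with $s_m=0$ are pure noise. Regressing them out of the others leaves each remaining $\tau_m$ unchanged and does not increase $\sigma_m$. We therefore suppose that all $s_m>0$.

For $c\in\mathbb R_+^N$, the ideal risk in diagonal noise of standard deviations $c_m$ is
$$R(c)=\sup_{f\in\Theta}\sum_m\min(f_m^2,c_m^2).$$
We write $r_0=R(\tau)$. The first lower bound below follows [JS97]. The second uses a truncated Gaussian prior, as in [JN18].

**Lemma 1.**

*(a)* $r_0\le2.5\,r_\square(\Theta)$.

*(b) If $0\preceq S\preceq K$ and $(\sqrt{S_{mm}})_m\in\Theta$, then* $\operatorname{tr}S\le160\,\ell\,r_\square(\Theta)$.

*Proof.* (a) The minimax risk for a normal mean bounded by $a$, with variance $\tau^2$, is at least $a^2\tau^2/(1.25(a^2+\tau^2))$ [DLM90]. This is at least $\min(a^2,\tau^2)/2.5$. On $\mathrm{Rect}(f)$, take the product of the least favorable priors for the pairs $(|f_m|,\tau_m)$. If all signal coordinates but the $m$-th are revealed, a sufficient statistic for that coordinate is normal with variance $\tau_m^2$. Summing the resulting Bayes risks over $m$ proves (a).

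(b) Let $t_m=\sqrt{S_{mm}}$, and take the prior $\mathcal N(0,S')$ with $S'=S/(40\ell)$. Since $S'\preceq K$, the posterior covariance satisfies $S'-S'(S'+K)^{-1}S'\succeq S'/2$. The Bayes risk is thus at least $\operatorname{tr}S/(80\ell)$.

An estimator for $\mathrm{Rect}(t)$ may be assumed to take its values in $\mathrm{Rect}(t)$. Its error on coordinate $m$ is then at most $t_m(1+|\xi_m|)$, with $\xi_m$ standard normal, and $\mathsf E(1+|\xi_m|)^4\le25$. The prior leaves $\mathrm{Rect}(t)$ with probability at most $2Ne^{-20\ell}\le e^{-18\ell}$. By Cauchy–Schwarz,
$$r_n(\mathrm{Rect}(t))\ge\Big(\frac1{80\ell}-5e^{-9\ell}\Big)\operatorname{tr}S\ge\frac{\operatorname{tr}S}{160\ell}.\qquad\blacksquare$$

Thresholding will be used outside a set $T$ of indices. For $m\notin T$, we keep $X_m$ if $\sigma_m<s_m$ and $|X_m|>4\sqrt\ell\,\sigma_m$, and we set it to zero otherwise. The following bound is a variant of the oracle inequality of [DJ94].

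**Lemma 2.** *For every $f\in\Theta$, the total risk on the coordinates outside $T$ is at most $32\,b(T)$, where*
$$b(T)=\sup_{f\in\Theta}\sum_{m\notin T}\min(f_m^2,4\ell\sigma_m^2).$$

*Proof.* If $\sigma_m\ge s_m$ or $|Z_m|\le2\sqrt\ell\,\sigma_m$, the squared error is at most $9\min(f_m^2,4\ell\sigma_m^2)$. In the remaining case it is at most $9Z_m^2$. By Cauchy–Schwarz, that case contributes at most $9\sqrt3\,\sigma_m^2\sqrt{2e^{-2\ell}}\le23\sigma_m^2/N$ to the risk. It only occurs when $\sigma_m<s_m$, and then $\sigma_m^2\le b(T)$. ∎

With $T=\emptyset$, the two lemmas give a thresholding risk of at most $320\,\mu\ell\,r_\square(\Theta)$. This is the known bound, linear in $\mu$.

No diagonal estimator avoids the factor $\mu$, even on convex sets. Let $m$ attain the maximum in (3), and let $\Theta$ be the segment $[-\sigma_m,\sigma_m]\,g_m$. Any function of $X_m$ alone has maximum risk at least $\sigma_m^2/2.5$, whereas $r_n(\Theta)\le\tau_m^2$.

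### 2.2. Covariance Far From Diagonal

For $p>0$, an orthosymmetric set $\Theta$ is *$p$-convex* if
$$\Omega=\{(|f_m|^p)_m:f\in\Theta\}$$
is convex. The case $p=1$ is convexity, and $p=2$ is quadratic convexity. A $p$-convex set is $p'$-convex for all $p'\le p$. Weighted $\ell_p$ balls are $p$-convex, and so are their products and intersections.

The estimator accesses $\Theta$ in two ways. It solves convex programs in $O(N^2)$ variables over $\Omega$ or $\Theta$. We regard these as solved exactly, with their multipliers. It also calls a *diagonal routine* which, given $c$, returns $f\in\Theta$ with
$$\sum_m\min(f_m^2,c_m^2)\ge R(c)/2.$$

For a weighted $\ell_p$ ball with $p\le2$, this routine is elementary. Replace $c_m$ by $\min(c_m,s_m)$. Then $R(c)$ is at most the value of a fractional knapsack problem in the variables $(|f_m|/c_m)^p\in[0,1]$, with profits $c_m^2$. Either the whole items of the greedy solution, or its one fractional item taken in full, give half of that value. Products of such balls are treated factor by factor.

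**Theorem 1.** *Let $K$ be positive definite. Let $\Theta$ be compact, orthosymmetric and $p$-convex in $\mathcal B$, with $1\le p\le2$. There are an estimator $D$ and a number $\rho$ such that*
$$\frac{\rho}{165\log_eN}\le r_\square(\Theta)\le r_n(\Theta)\le r(D,\Theta)\le C\,\mu^{1-p/2}\rho. \tag{4}$$
*In particular,*
$$r(D,\Theta)\le C\,\lambda_{\mathcal B}^{1-p/2}\,\log_eN\;r_n(\Theta). \tag{5}$$
*Both $D$ and $\rho$ are obtained with at most $N+2$ calls to the diagonal routine and $O(N\log(N\mu))$ convex programs. Computing $DX$ takes a thresholding and one convex program.*

The constants do not depend on $p$, and there is no additive remainder. Apart from computation, (4) says that the hardest hyperrectangle determines the minimax risk within a factor $C\mu^{1-p/2}\log_eN$.

The proof has two steps. We first find a set $T$ outside which thresholding is accurate enough. We then estimate the coefficients in $T$ jointly, using all of $X$.

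### 2.3. Selection of Coefficients

Write $\nu(T)=\sum_{m\in T}\tau_m^2$. One call to the diagonal routine gives a number $\hat r\in[r_0/2,r_0]$.

**Lemma 3.** *Under the hypotheses of Theorem 1, at most $N+1$ further calls give a set $T$ with*
$$\big(\nu(T)/r_0\big)^{1-p/2}\le2,\qquad\nu(T)\le Nr_0,\qquad b(T)\le C\mu^{1-p/2}\ell\,r_0.$$

*Proof.* Suppose first that $(2-p)\ell\le1$, and take $T=\{m:s_m>\tau_m\}$. Each $m\in T$ has $\tau_m^2\le r_0$, so $\nu(T)\le Nr_0$, and $N^{1-p/2}\le\sqrt e$. Outside $T$ we have $|f_m|\le\tau_m$, so $b(T)\le r_0$.

Suppose now that $(2-p)\ell>1$, and start from $T=\emptyset$. Call the routine to get $f\in\Theta$ that attains half of $b(T)$. For $h\ge1$, put
$$S(h)=\{m\notin T:|f_m|\ge h\tau_m\}.$$
If $\nu(S(h))>4\hat r\,h^{-p}$ for some $h\ge1$, add $S(h)$ to $T$ and repeat. Otherwise stop. Only the values $h=|f_m|/\tau_m$ need to be tested, and there are at most $N$ additions.

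At any stage, let $S_i$ be the disjoint sets added so far, let $h_i$ be their levels, and put $\kappa=\sum_ih_i^{-p}$. Let $\kappa'=\max(\kappa,1)$. The vectors $h_i^p\tau^p1_{S_i}$ and $0$ belong to $\Omega$. Combining the former with weights $h_i^{-p}/\kappa'$ shows that $\tau^p1_T/\kappa'\in\Omega$. The definition of $r_0$ and the selection rule then give
$$2r_0\kappa<\nu(T)\le\kappa'^{\,2/p}r_0\le\kappa'^{\,2}r_0$$
whenever $T\ne\emptyset$. This excludes $1<\kappa\le2$. Each addition increases $\kappa$ by at most $1$, so $\kappa\le1$ throughout. Hence $\nu(T)\le r_0$.

Let $\Gamma=2\sqrt{\ell\mu}$. For the last $f$ returned,
$$\frac{b(T)}2\le\sum_{m\notin T}\min(f_m^2,\Gamma^2\tau_m^2)\le r_0+\int_1^\Gamma2h\,\nu(S(h))\,dh\le r_0+\frac{8\,\Gamma^{2-p}}{2-p}\,r_0.$$
The function $x\mapsto\ell^{x/2}/x$ is log-convex and is at most $2\ell$ at both ends of $[1/\ell,1]$. Taking $x=2-p$ gives $\Gamma^{2-p}/(2-p)\le4\mu^{1-p/2}\ell$. ∎

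### 2.4. Joint Estimation

Suppose $T\neq\emptyset$. Let $P$ be the projector on the coordinates in $T$, and let $V=\operatorname{tr}(PK)$.

We construct a quadratic form that dominates $\|Ph\|^2$. It is the sum of a part that the data control and a diagonal part that $\Theta$ controls. The duality with Gaussian priors comes from [JN18]. The diagonal weights are analogous to Lewis weights [Lew78]. For $p<2$, a single choice of weights must control both the small and the large coordinates of the error, and we reach it by iteration.

**Lemma 4.** *Under the hypotheses of Theorem 1, let $\varepsilon>0$. With $O(N\log(N+1/\varepsilon))$ convex programs one obtains a matrix $\Lambda\succeq0$, a diagonal matrix $\Delta\succ0$, numbers $q_m>0$ and a number $\rho$ such that, with $H=\Lambda+\Delta$:*

1. *$H\succeq P$ and $\operatorname{tr}(\Lambda K)\le2\rho$;*
2. *$\operatorname{Var}\big((H^{-1}PZ)_m\big)\le q_m/\varepsilon^2$ for all $m$;*
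3. *$\sum_m\Delta_m\,q_m^{1-p/2}|f_m|^p\le8\rho$ for all $f\in\Theta$;*
4. *$\varepsilon^2V\le\rho\le2\varepsilon^2V+160\,\ell\,r_\square(\Theta)$.*

*Proof.* **The program.** Fix $t\in\Theta$ with positive coordinates. The variables are $N\times N$ matrices $Q\succeq0$ and $M$, a vector $z>0$, and a vector $u\in\Omega$. Put
$$S=Q+MM^T,\qquad q_m=S_{mm}+z_m,$$
$$\rho=\varepsilon^2V+\operatorname{tr}(PQ)+2\varepsilon\operatorname{tr}(M^TPK^{1/2}).$$
Over the region $\rho>0$, maximize the concave function
$$J=\log\rho+\frac1N\sum_m\log z_m$$
under the convex constraints
$$S\preceq K,\qquad \frac p2\,t_m^{p-2}q_m+\Big(1-\frac p2\Big)t_m^p\le u_m\quad\text{for all }m. \tag{6}$$

The left side of the last constraint is the tangent to the concave function $q\mapsto q^{p/2}$ at $t_m^2$. Hence $q_m^{p/2}\le u_m$, and $(\sqrt{q_m})_m\in\Theta$. We also have
$$2\varepsilon\operatorname{tr}(M^TPK^{1/2})\le\operatorname{tr}(PMM^T)+\varepsilon^2V.$$
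With $S\preceq K$ and Lemma 1(b), this gives
$$\rho\le2\varepsilon^2V+\operatorname{tr}(PS)\le2\varepsilon^2V+\min\big(V,\,160\,\ell\,r_\square(\Theta)\big). \tag{7}$$
The feasible set is bounded, and $J\to-\infty$ when $\rho$ or some $z_m$ tends to $0$. The maximum is therefore attained. The point $Q=M=0$, $z=t^2/2$, $u=t^p$ satisfies (6) strictly, so Lagrange multipliers exist.

**Optimality conditions.** From now on the variables take their optimal values. Multiply the objective by the constant $\rho$, and let $\Lambda\succeq0$ and $w\ge0$ be the multipliers of (6). Put $\Delta_m=\frac p2w_mt_m^{p-2}$ and $H=\Lambda+\Delta$. Optimality in $Q$, $M$, $z$ and $u$ gives
$$H\succeq P,\qquad\operatorname{tr}(HQ)=\operatorname{tr}(PQ),\qquad HM=\varepsilon PK^{1/2},$$
$$\Delta_mz_m=\rho/N,\qquad\langle w,u\rangle=\max_{u'\in\Omega}\langle w,u'\rangle.$$
In particular $\Delta\succ0$ and $w>0$. By complementary slackness, the scalar constraints in (6) are equalities and $\operatorname{tr}(\Lambda S)=\operatorname{tr}(\Lambda K)$.

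The covariance of $H^{-1}PZ$ is $MM^T/\varepsilon^2$, which proves property 2. Since $\varepsilon\operatorname{tr}(M^TPK^{1/2})=\operatorname{tr}(M^THM)\ge0$, we have $\rho\ge\varepsilon^2V$. With (7), this proves property 4. Next,
$$\operatorname{tr}(\Lambda K)+\sum_m\Delta_mq_m=\operatorname{tr}(PQ)+\operatorname{tr}(M^THM)+\rho\le2\rho,$$
which completes property 1. Finally $t^p\in\Omega$, so
$$\langle w,u\rangle=\sum_m\Delta_mq_m+\Big(1-\frac p2\Big)\langle w,t^p\rangle\le2\rho+\frac12\langle w,u\rangle.$$
Thus
$$\sum_mw_m|f_m|^p\le4\rho\quad\text{for all }f\in\Theta. \tag{8}$$

**Iteration.** Stop if $u_m\le2q_m^{p/2}$ for every $m$. Then (6) gives $\frac p2t_m^{p-2}q_m\le2q_m^{p/2}$, that is, $\Delta_mq_m^{1-p/2}\le2w_m$. Property 3 follows from (8).

Otherwise replace $t$ by $u^{1/p}\in\Theta$ and solve the program again. The old $Q$, $M$, $u$, together with $z'_m=u_m^{2/p}-S_{mm}$, are feasible for the new program. We have $z'_m\ge z_m$ for all $m$, and $z'_m\ge2z_m$ wherever the stopping test failed. So the maximum of $J$ increases by at least $(\log2)/N$.

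Start from $t_m^p=s_m^p/N$, which lies in $\Omega$ by convexity. The feasible point $Q=M=0$, $z=t^2$, $u=t^p$ has
$$J\ge\log(\varepsilon^2V)+\frac1N\sum_m\log s_m^2-2\ell.$$
By (7) and $z_m\le s_m^2$, we always have
$$J\le\log\big((2\varepsilon^2+1)V\big)+\frac1N\sum_m\log s_m^2.$$
There are therefore at most $N\big(2\ell+\log(2+\varepsilon^{-2})\big)/\log2$ updates. ∎

With the output of Lemma 4, set
$$\gamma=\sqrt\ell/\varepsilon,\qquad\theta_m=\gamma\sqrt{q_m},\qquad a=\gamma^{2-p}\rho,$$
and define
$$\|x\|_\theta=\max_m\frac{|(H^{-1}Px)_m|}{\theta_m},\qquad\Phi(x)=\langle\Lambda x,x\rangle+a\|x\|_\theta.$$
The joint estimator is the solution of least norm of the convex program
$$\tilde F\in\operatorname*{argmin}_{g\in\Theta}\Phi(X-g). \tag{9}$$
It combines weighted least squares with a maximum of linear contrasts, as used in [CT07, JN20].

**Lemma 5.** *For all $f\in\Theta$,* $\ \mathsf E\|P(\tilde F-f)\|^2\le544\,(1+\gamma^{2-p})\,\rho$.

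*Proof.* By property 2, $\|Z\|_\theta$ is the largest modulus of $N$ centered Gaussian variables of variance at most $1/\ell$. Hence $\mathsf E\|Z\|_\theta\le\sqrt{2\log(2N)/\ell}\le2$. With property 1, this gives $\mathsf E\Phi(Z)\le2\rho+2a$.

Let $h=\tilde F-f=Z-(X-\tilde F)$. By (9),
$$\Phi(h)\le2\Phi(Z)+2\Phi(X-\tilde F)\le4\Phi(Z). \tag{10}$$
Since $\Theta$ is convex and symmetric, $h/2\in\Theta$. Property 3 gives
$$\sum_m\Delta_m\theta_m^{2-p}|h_m|^p\le32a. \tag{11}$$

Put $y=H^{-1}Ph$. Because $H\succeq P$,
$$\langle Hy,y\rangle=\langle Ph,Py\rangle\le\|Ph\|\,\langle Hy,y\rangle^{1/2},$$
so $\langle Hy,y\rangle\le\|Ph\|^2$. Now expand
$$\|Ph\|^2=\langle h,Hy\rangle=\langle\Lambda h,y\rangle+\sum_m\Delta_mh_my_m.$$
Let $I=\{m:|h_m|\le\theta_m\}$. For the first term and the indices in $I$, bound each product by half the sum of the squares. For the other indices, use $|y_m|\le\theta_m\|h\|_\theta$. This yields
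$$\|Ph\|^2\le\frac12\langle\Lambda h,h\rangle+\frac12\sum_{m\in I}\Delta_mh_m^2+\frac12\langle Hy,y\rangle+\|h\|_\theta\sum_{m\notin I}\Delta_m\theta_m|h_m|.$$
On $I$ we have $h_m^2\le\theta_m^{2-p}|h_m|^p$, since $p\le2$. Outside $I$ we have $\theta_m|h_m|\le\theta_m^{2-p}|h_m|^p$, since $p\ge1$. By (11),
$$\|Ph\|^2\le\langle\Lambda h,h\rangle+32a+64a\|h\|_\theta\le32a+64\,\Phi(h).$$
Taking expectations and using (10) gives the bound $32a+512(\rho+a)$. ∎

*Proof of Theorem 1.* Take $T$ from Lemma 3. If $T$ is empty, put $\rho=\ell\hat r$. Otherwise apply Lemma 4 with $\varepsilon^2=\ell\hat r/V$. In both cases, Lemma 1(a) and property 4 give
$$\ell r_0/2\le\rho\le165\,\ell\,r_\square(\Theta).$$

Let $DX$ be the thresholding estimate outside $T$, and $\tilde F$ on $T$. By Lemmas 2 and 3, the risk outside $T$ is at most $C\mu^{1-p/2}\rho$.

On $T$, we have $\gamma^2=V/\hat r\le2\mu\,\nu(T)/r_0$. Lemma 3 gives $\gamma^{2-p}\le3\mu^{1-p/2}$, so by Lemma 5 the risk on $T$ is also at most $C\mu^{1-p/2}\rho$. This proves (4), and (5) follows from (3).

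The count of programs follows from $\varepsilon^{-2}\le2\mu N$. Computing the $s_m$ takes $N$ more programs. ∎

## 3. OPTIMALITY OF THE EXPONENT

### 3.1. Planted Sparse Vectors

Fix $0<\delta<1/2$, and let $d=\lfloor n/2\rfloor$ and $s=\lceil n^{1/2+\delta}\rceil$. We observe an $(n+1)\times d$ matrix $G$. Under the null law, $G$ is a matrix $G_0$ of independent standard normal entries. Under a planted law,
$$G=\sqrt n\,v\xi^T+G_0(I-\xi\xi^T),$$
where $\xi$ is an independent uniform unit vector. The vector $v$ has at most $s$ nonzero entries and satisfies $1/2\le\|v\|\le2$. At least one of its entries satisfies
$$1\le\sqrt s\,|v_i|\le2. \tag{12}$$

**Hypothesis H.** *For no $\delta\in(0,1/2)$ does a randomized polynomial-time test separate the null law from all these planted laws with error probability tending to zero.*

A normalized Bernoulli–Gaussian vector with $s/2$ expected nonzero entries meets our conditions with probability tending to one. Hardness for that prior therefore implies H. Mao and Wein [MW21] prove that low-degree polynomial tests fail for this prior in the present regime. Hypothesis H itself is unproved. Our reductions use only real linear algebra and Gaussian sampling.

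**Theorem 2.** *Let $0<p<2$. Put $\alpha(p)=1$ if $p<1$, and $\alpha(p)=1-p/2$ if $p\ge1$. There is an explicit family of compact $p$-convex orthosymmetric sets, which are $\ell_p$ balls when $p\ge1$, with the following property. If H holds and $0\le\alpha<\alpha(p)$, then no polynomial-time estimator with input $(\Theta,K,X)$ satisfies*
$$r(D,\Theta)\le N^{o(1)}\,\lambda_{\mathcal B}^{\alpha}\,r_n(\Theta) \tag{13}$$
*for all $\Theta$ in the family and all positive definite $K$.*

Theorem 1 attains $\alpha(p)$ for $p\ge1$, and thresholding attains it for $p<1$. Under H, the best exponent thus jumps from $1$ to $1/2$ exactly at convexity.

Both reductions turn one coordinate of a detection problem into an observation. This idea is taken from the reductions of sparse principal component analysis to regression [BPP18, BDT24, KKMR24]. In the proof we assume (13) and construct a test that contradicts H. Constants may depend on $p$.

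### 3.2. Proof for $1\le p<2$

We use Kashin's theorem [Pis89, Chapter 6]. There is $c>0$ such that, with probability at least $1-e^{-cn}$, a uniformly random subspace $E\subset\mathbb R^n$ of dimension at most $n/2$ satisfies
$$\|x\|_1\ge c\sqrt n\,\|x\|\quad\text{for all }x\in E. \tag{14}$$

**The test.** Let $N=n$, $\eta=n^{-1/(2p)}$ and $\Theta=\{f:\|f\|_p\le4/\eta\}$. For each index $i$, let $z$ be row $i$ of $G$, and let $\sqrt n\,A$ be the matrix of the other rows. Draw standard Gaussian vectors $g$ and $g'$, and run $D$ on
$$K=2AA^T+\eta^2I,\qquad X=A(z+g)+\eta g'.$$
Let $x$ be the projection of $DX$ on the range of $A$. Declare "planted" if $\|x\|_1<c\sqrt n\|x\|$ for some $i$. Under the null law, (14) bounds the probability of this event by $(n+1)e^{-cn}$.

**The signal.** Under a planted law, take $i$ as in (12), and let $v'$ be $v$ without entry $i$. Then $A\xi=v'$. The vector $f=\sqrt n\,v_iv'$ lies in the range of $A$. For large $n$,
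$$\|f\|^2\ge\frac n{5s},\qquad\|f\|_p\le4\sqrt n\,s^{1/p-1}\le4/\eta.$$
Given $A$ and $\xi$, we have $X=f+A\tilde g+\eta g'$, with $\tilde g\sim\mathcal N(0,2I-\xi\xi^T)$. The density of $\tilde g$ is at most $\sqrt2$ times that of $\mathcal N(0,2I)$. Hence $\mathsf E\|DX-f\|^2\le\sqrt2\,r(D,\Theta)$.

**The minimax risk.** With probability tending to one, all $K_{mm}\le11$, so $\lambda_{\mathcal B}\le11/\eta^2$. With probability tending to one, the range $E$ of $A(I-\xi\xi^T)$ also satisfies (14). We work on these events.

A noise of covariance $K$ is the sum of an element of $E$ and of $Z'=\sqrt2\,\zeta v'+\eta g'$, with $\zeta$ standard normal. Here $\mathsf E\|Z'\|^2\le8+n\eta^2$. Consider the estimator that minimizes the distance from $X-\hat f$ to $E$ over $\hat f\in\Theta$. Its error $h$ is within $2\|Z'\|$ of $E$, and
$$\|h\|_1\le n^{1-1/p}\|h\|_p\le8n\eta.$$
Applying (14) to the projection of $h$ on $E$ gives $\|h\|\le C(\|Z'\|+\sqrt n\,\eta)$. Since $n\eta^2\ge1$, we obtain $r_n(\Theta)\le Cn\eta^2$.

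**The contradiction.** By (13), $r(D,\Theta)\le n^{1-(1-\alpha)/p+o(1)}$. As $\alpha<1-p/2$, we may choose $\delta$ with $1-(1-\alpha)/p<1/2-\delta$. Then $\|x-f\|=o(\|f\|)$ in probability, and
$$\|x\|_1\le\sqrt s\,\|f\|+\sqrt n\,\|x-f\|=o(\sqrt n\,\|x\|).$$
The test therefore declares "planted" with probability tending to one. ∎

### 3.3. Proof for $0<p<1$

**A regression problem.** Let $k=n+1-d$. Draw a $k\times(n+1)$ matrix with independent $\mathcal N(0,1/n)$ entries. Rotate its rows by an orthogonal map, chosen uniformly among those that send its kernel to the range of $G$. Call the result $\Gamma$. Under the null law, $\Gamma$ still has independent $\mathcal N(0,1/n)$ entries. Under a planted law, $\Gamma v=0$. In both cases $\|\Gamma\|_S\le2$ with probability tending to one.

For each $i$, let $y$ be column $i$ of $\Gamma$, and let $A$ be the matrix of the other columns. Under a planted law, with $i$ as in (12), we have $y=Au$ for $u=-v'/v_i$. Moreover $\|u\|\le2\sqrt s$ and $\sum_m|u_m|^p\le2s$.

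**The inverse problem.** Put $L=n^{(1-p)/2}$ and $\beta=n^{-2-1/p}$. The signal is $(x,\beta\varphi)$, where $x\in\mathbb R^k$ and $\varphi$ is an $n\times n^2$ array. Let
$$\Theta=\Big\{(x,\beta\varphi):\ \max_m|x_m|\le2,\ \ \sum_m\max_j|\varphi_{mj}|^p\le2s\Big\}.$$
This set is orthosymmetric and $p$-convex. For large $n$, $\|\beta\varphi\|\le1/n$ on it.

Let $\bar\varphi\in\mathbb R^n$ be the vector of row means of $\varphi$, and let $\bar\varphi\otimes1$ be the array whose rows are constant at these means. Define
$$U(x,\beta\varphi)=\Big(\sqrt n\,A\bar\varphi,\ \ \sqrt{nL}\,(x-A\bar\varphi),\ \ \frac{\varphi-\bar\varphi\otimes1}{\sqrt n},\ \ \frac{\bar\varphi}{\sqrt n}\Big).$$
This operator is injective. If $Y=(Y_1,\dots,Y_4)$ is its output plus unit white noise, then the least squares estimate $X$ is sufficient and follows (2) with $K=(U^TU)^{-1}$. We bound $\lambda_{\mathcal B}$ and $r_n(\Theta)$ when $\|\Gamma\|_S\le2$.

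**The conditioning factor.** The statistics $Y_1/\sqrt n+Y_2/\sqrt{nL}$ and $\sqrt n\,(Y_3+Y_4\otimes1)$ are unbiased for $x$ and $\varphi$. By the Gauss–Markov theorem, the least squares variances are at most $2/n$ for each $x_m$, and at most $2n$ for each $\varphi_{mj}$.

The image of a unit vector under $K_d^{1/2}$ thus has $\|x\|^2\le2/n$, $\|\varphi\|^2\le2n$ and $\|\bar\varphi\|^2\le2/n$. Substituting in $U$ gives
$$\lambda_{\mathcal B}=\|UK_d^{1/2}\|_S^2\le30L.$$

**The minimax risk.** By the model selection oracle inequality [BM01], there is an estimator of $A\bar\varphi$ from $Y_1$ with risk at most
$$C\min_{u'}\Big(\|A(\bar\varphi-u')\|^2+(1+\|u'\|_0)\frac{\log n}n\Big),$$
where $\|u'\|_0$ counts the nonzero entries. Let $u'$ keep the entries of $\bar\varphi$ that exceed $n^{-1/2}$ in modulus. Since $\sum_m|\bar\varphi_m|^p\le2s$, this risk is at most $Cs\,n^{p/2-1}\log n$.

Add $Y_2/\sqrt{nL}$ to this estimator to estimate $x$, and estimate $\beta\varphi$ by zero. This shows that $r_n(\Theta)\le Cn^\delta(\log n)/L$. Choose $\delta<(1-\alpha)(1-p)/2$. Since $N=k+n^3$, (13) gives $r(D,\Theta)\to0$.

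**The test.** For each $i$, draw independent unit white noises $W_1,\dots,W_4$. Run $D$ on the least squares estimate formed from
$$Y=(\sqrt n\,y+W_1,\ W_2,\ W_3,\ W_4).$$
Declare "planted" if, for some $i$, the resulting estimate $\hat x$ satisfies $\|\hat x-y\|^2\le1/8$.

Under a planted law, take $i$ as in (12). The signal $x=y$, $\varphi=u\otimes1$ belongs to $\Theta$. The law of its observation differs from that of $Y$ only by a shift of norm $\|u\|/\sqrt n\to0$ in the last block. The test thus declares "planted" with probability tending to one.

Under the null law, given the input of $D$, the vector $y$ is Gaussian with covariance $I/(2n)$ in dimension $k>n/2$. By Anderson's inequality, each $i$ triggers the test with probability at most $\mathsf P(\chi_k^2\le n/4)$, which is exponentially small in $n$. A union bound completes the proof. ∎

## 4. DECONVOLUTION

Let $U$ be a circular convolution whose transfer function $\hat u$ does not vanish. In the Dirac basis,
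$$\mu=\Big(\frac1N\sum_k|\hat u[k]|^2\Big)\Big(\frac1N\sum_k|\hat u[k]|^{-2}\Big).$$
Consider a filter with a near zero at the highest frequency:
$$|\hat u[k]|\sim\big(|2k/N-1|+\delta\big)^a,\qquad a\ge1,\quad1/N\le\delta\le1.$$
Then $\mu\sim\lambda_{\mathcal B}\sim\delta^{1-2a}$. Over every compact convex set that is orthosymmetric in this basis, Theorem 1 reduces the loss from $\delta^{1-2a}\log N$ to $\delta^{1/2-a}\log N$.

Bounded variation sets are not orthosymmetric, but they are close to sets that are. Let $N=2^J$, and let $\Theta_V$ be the set of periodic signals whose total variation and absolute mean are both at most $B$.

**Corollary 1.** *Let $U$ be any invertible operator, and compute $\mu$ in the Haar basis. The estimator of Theorem 1, applied to a product of $\ell_1$ balls, satisfies*
$$r(D,\Theta_V)\le C\sqrt\mu\,(\log_eN)^3\,r_n(\Theta_V).$$

*Proof.* Let $f_{j,m}$ be the coefficients of the Haar wavelets whose supports have length $2^j$. Let $\Theta^+$ be the set of signals with absolute mean at most $B$ and
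$$\sum_m|f_{j,m}|\le2^{j/2-1}B\quad\text{for }1\le j\le J.$$
Each $|f_{j,m}|$ is at most $2^{j/2-1}$ times the variation of $f$ on the support of its wavelet. Each such wavelet has total variation at most $4\cdot2^{-j/2}$. Hence $\Theta_V\subset\Theta^+\subset2J\,\Theta_V$.

Rescaling and adding independent noise shows that $r_n(2J\,\Theta_V)\le4J^2r_n(\Theta_V)$. It remains to apply (4) to $\Theta^+$ with $p=1$. ∎

For the hyperbolic filters of [KM99], mirror wavelets already make $\lambda_{\mathcal B}$ bounded, and we do not improve those rates. The gain concerns operators for which no such basis is available.

## 5. CONCLUSION

Over compact $p$-convex orthosymmetric sets with $1\le p\le2$, thresholding combined with one convex program comes within $C\lambda_{\mathcal B}^{1-p/2}\log N$ of the minimax risk, for every invertible covariance. The estimator needs more knowledge of $\Theta$ than thresholding does, since its design uses convex optimization over the set and approximate values of the diagonal ideal risk. Under Hypothesis H, the exponent is optimal for polynomial-time estimators, and it returns to $1$ as soon as $p<1$. We have not determined the best logarithmic factor.
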